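# Hiding the Interpolation Time: Polynomial Convergence of Function-Space Adversarial Training for Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint Generative Models train a one-step generator against a single regression critic that sees randomly flipped interpolations of generated and real samples. Their theory identifies the global minimizer but leaves open whether training finds it. We prove convergence for a modified objective: the interpolation time is hidden along with the flip, the interpolations start from a frozen copy of the initial generator, and the critic regresses the flip.

Let the data and the initialization be arbitrary distributions on a set of diameter $R$ in $\mathbb R^d$, both smoothed by Gaussian noise of level $0<s\le R$. Gradient descent on the generator, in function space, then reaches total variation error $\varepsilon$, averaged over the iterates, in $\mathrm{poly}(d,R/s,1/\varepsilon)$ steps. The total training time is $O(R^2/\varepsilon^6)$ in every dimension. The critics need only be bounded and have inverse-polynomial excess squared loss. No teacher, critic smoothness, initial overlap or isoperimetry of the data is required. Without smoothing, exact proximal steps of size at most $R^2$ converge in total variation at rate $O(R/\sqrt t)$ in the training time $t$, and this rate is sharp for the scheme.

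## 1 Introduction

Diffusion models come with a general guarantee: for any bounded data distribution, accurate least-squares regression yields accurate samples of the smoothed data in polynomially many steps [1]. Generators trained against a critic are faster to sample, but their training is harder to analyze. Each regression problem depends on the previous generator updates, and an accurate critic may supply no useful gradient [2].

Shlenskii et al. [3] introduced Midpoint Generative Models (MGM), whose critic sees an interpolation between a generated and a real sample after a hidden time flip. They prove that the resulting divergence vanishes only at the data distribution. They also report that training depends on a good initialization. This raises the question of whether one regression critic, shown such interpolations, can provably train a generator from scratch.

We show that it can, after changing the objective. The key point is that when the *time* is hidden too, all interpolations merge into one distribution, which we call the *bridge*. The bridge connects every region of the initial distribution to every region of the data, whatever the dimension. We add it to both sides of the critic's regression problem. This leaves the minimizer unchanged and gives excess generated mass a route to where mass is missing.

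**Contributions.**

- We define a flip divergence with hidden time and a frozen bridge (§3.1). For smoothed bounded data and initialization, function-space gradient descent on it converges in average total variation in polynomially many steps (§3.2). The critics may be any measurable functions with values in $[-1,1]$ and inverse-polynomial excess loss.
- We explain the convergence by two estimates (§3.3). The optimal critic is regular on average along training, since an irregular one would increase the generator's entropy too fast. When the critic is regular and the divergence is small, approximate stationarity forces closeness to the data.
- For exact proximal steps we remove the smoothing and find the sharp, dimension-free rate $R/\sqrt t$ for the last iterate (§3.4). This covers atomic and manifold-supported data.

These results concern the modified objective. We make no convergence claim for the original MGM loss, and we do not bound the cost of solving the regressions.

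## 2 Background

We recall the flipped interpolation of [3] (§2.1) and the standard inequalities that we use (§2.2).

### 2.1 Flipped Interpolations

For independent $X_0,X_1$, let $X_t=(1-t)X_0+tX_1$. Given a fair bit $B$, let $\widetilde X_t=X_t$ if $B=0$ and $\widetilde X_t=X_{1-t}$ if $B=1$. The time-integrated Midpoint Divergence is
$$\int_0^{1/2}\mathbb E\,\big|\mathbb E[X_1-X_0\mid \widetilde X_t]\big|^2\,dt .$$
It is estimated by a critic that is given $t$ but not $B$.

### 2.2 Gaussian Smoothing and Entropy

Write $\mathcal N_s=\mathcal N(0,s^2\mathrm{Id})$, with density $\varphi_s$. Let $N$ be a standard Gaussian vector and $P_s\psi(x)=\mathbb E\,\psi(x+sN)$. We identify measures with their densities. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_\mu$ the $L^2(\mu)$ norm, and $\mathrm{TV}(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$. Entropy and Fisher information are $H(\mu)=-\int\mu\log\mu$ and $I(\mu)=\int|\nabla\mu|^2/\mu$.

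For a finite measure $\mu$, convexity of $I$ gives
$$I(\mu*\mathcal N_s)\le \mu(\mathbb R^d)\,d/s^2. \tag{1}$$
For bounded measurable $\psi$ and $j\ge1$, Bessel's inequality for Hermite polynomials gives
$$s^{2j}\,|\nabla^jP_s\psi|^2\le j!\,P_s(\psi^2). \tag{2}$$
For a locally Lipschitz vector field $\xi$, the Gaussian Poincaré inequality states that
$$\mathbb E|\xi(x+sN)-P_s\xi(x)|^2\le s^2\,P_s(|\nabla\xi|^2)(x). \tag{3}$$
For probability measures with finite second moments and $I(\mu)<\infty$, displacement convexity gives the HWI inequality [4, 5]
$$H(\mu')\le H(\mu)+\sqrt{I(\mu)}\;W_2(\mu,\mu'). \tag{4}$$

## 3 Training with a Hidden-Time Bridge

We define the objective in §3.1 and state the main theorem in §3.2. The two estimates behind it are given in §3.3, and the noise-free case is treated in §3.4. The proofs are in Appendix A.

### 3.1 Bridged Flip Divergence

Let $\Omega\subset\mathbb R^d$ be a compact convex set of diameter $R>0$. Let $\nu$ and $p_{\rm data}$ be any probability measures on $\Omega$. The measure $\nu$ describes the initial generator and may be a point mass. Take independent $X_0\sim\nu$ and $X_1\sim p_{\rm data}$, fix $0\le s\le R$, and set
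$$\beta_t=\mathrm{Law}(X_t+sN),\qquad q=\beta_1,\qquad \bar\beta=\int_0^1\beta_t\,dt,\qquad m=\beta_0+\beta_1+\bar\beta .$$
The target is $q=p_{\rm data}*\mathcal N_s$. The bridge $m$ has mass $3$ and stays fixed during training.

Draw a time $U$ from $\frac13(\delta_0+\delta_1+\mathcal U[0,1])$. This law is symmetric about $1/2$. Hence, when $U$ is hidden, the flipped observation $\widetilde X_U+sN$ has law $m/3$ and is independent of $B$.

Let $\rho$ be the law of the current generated samples, and fix a weight $K\ge2$. The critic receives one point, drawn as follows.

- With probability $2/(2+3K)$, the point comes from $\rho$ if $B=0$ and from $q$ if $B=1$.
- Otherwise it is the bridge sample $\widetilde X_U+sN$.

The critic is not told which case occurred, and it regresses $1-2B$. Its input has law proportional to $Z$, and the optimal critic is $f$, where
$$Z=\rho+q+Km,\qquad f=\frac{d(\rho-q)}{dZ}.$$

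**Definition 3.1 (Bridged Flip Divergence).** Define $D(\rho)=\int f^2\,dZ$.

**Proposition 3.1 (Variational form).** *Let*
$$\mathcal L(\rho,\hat f)=2\int\hat f\,d(\rho-q)-\int\hat f^2\,dZ .$$
*For every $\hat f\in L^2(Z)$ we have $D(\rho)-\mathcal L(\rho,\hat f)=\|\hat f-f\|_Z^2$. Moreover, $D(\rho)=0$ if and only if $\rho=q$, and $D(\beta_0)\le 2/K$.*

Thus $\|\hat f-f\|_Z^2$ is $2+3K$ times the critic's excess squared loss. The part of $\mathcal L$ that depends on the generator is $\mathbb E_\rho[2\hat f-\hat f^2]$.

### 3.2 Global Convergence of Gradient Training

Fix an output noise level $0<\sigma<s$. A generator $G_k$ with output law $p_k$ produces the samples $G_k(z)+\sigma N$, whose law is $\rho_k=p_k*\mathcal N_\sigma$. We initialize at $p_0=\nu*\mathcal N_{\sqrt{s^2-\sigma^2}}$, so that $\rho_0=\beta_0$. Training alternates two steps, with step size $h$ and tolerance $\eta$.

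**Critic step.** Find a measurable $\hat f_k:\mathbb R^d\to[-1,1]$ such that
$$\mathcal L(\rho_k,\hat f_k)\ge D(\rho_k)-\eta^2. \tag{5}$$

**Generator step.** Let
$$\hat\Phi_k=P_\sigma(2\hat f_k-\hat f_k^2),\qquad \Psi_k(x)=x-h\nabla\hat\Phi_k(x).$$
The generator loss is $\mathbb E\,\hat\Phi_k(G(z))$, so a gradient step in $L^2$ of the latent law replaces $G_k$ by $\Psi_k\circ G_k$. More generally, for a fixed $\tau\ge0$, we allow any new generator with
$$W_2\big(p_{k+1},\ (\Psi_{k\#}p_k)*\mathcal N_\tau\big)\le\eta\tau . \tag{6}$$
The choice $\tau=0$ is plain gradient descent. A positive $\tau$ allows the new generator to be fitted approximately to slightly perturbed targets.

**Theorem 3.1 (Polynomial convergence from scratch).** *There are universal constants $c_1,C_1>0$ with the following property. Let $\nu,p_{\rm data}$ be arbitrary probability measures on $\Omega$, let $0<s\le R$ and $0<\varepsilon<1$, and choose*
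$$K=\frac6\varepsilon,\qquad 0<\sigma\le\frac{c_1\varepsilon^9s^2}{Rd},\qquad 0<h\le\frac{\sigma^4}{s^2},\qquad nh\ge\frac{C_1R^2}{\varepsilon^6},$$
$$\eta=\frac1n,\qquad 0\le\tau\le\frac{h\eta}{\sigma\sqrt d}.$$
*Then every run of $n$ steps satisfying (5) and (6) obeys*
$$\frac1n\sum_{k=0}^{n-1}\mathrm{TV}\big(\rho_k,\ p_{\rm data}*\mathcal N_s\big)\le\varepsilon .$$
*In particular, $n=O\big(d^4(R/s)^6\varepsilon^{-42}\big)$ steps suffice.*

The errors in (5) and (6) may be adversarial. The required training time $nh$ depends on neither $d$ nor $s$.

The theorem also gives a guarantee for the unsmoothed data. Take $s=\varepsilon R/\sqrt d$, choose an iterate uniformly at random, and project its samples onto $\Omega$. The expected $W_1$ distance to $p_{\rm data}$ is then at most $R\varepsilon+s\sqrt d=2\varepsilon R$, after $\mathrm{poly}(d,1/\varepsilon)$ steps.

**Importance of the bridge.** With $K=0$, the vanishing gradients of [2] return. Take $d=1$, $\nu=\delta_0$, $p_{\rm data}=\delta_R$ and $\tau=0$, and use $\hat f_k(x)=\mathrm{sign}(R/2-x)$ at every step. Then $|\hat\Phi_k'(x)|=4\varphi_\sigma(x-R/2)$. Points starting below $R/4$ therefore stay below $3R/8$ until time $(R\sigma/16)\,e^{R^2/(128\sigma^2)}$. Until then, Gaussian tail bounds show that (5) holds with $\eta^2=12e^{-R^2/(128s^2)}$, while $\mathrm{TV}(\rho_k,q)\ge1-3e^{-R^2/(128s^2)}$. So exponentially accurate critics can stall training for an exponentially long time.

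### 3.3 Regularity and Stationarity

In this subsection $K\ge2$, $0<s\le R$, $\sigma>0$, and $\rho=p*\mathcal N_\sigma$ for a probability measure $p$ with finite second moment. For the optimal critic $f$, define
$$g=2f-f^2,\qquad \Phi=P_\sigma g,\qquad \delta=\|\nabla\Phi\|_p,\qquad M=\|\nabla f\|_Z .$$
Here $\delta$ is the size of the generator gradient, and $M$ measures the roughness of the optimal critic.

A standard descent argument shows that $\delta$ is small on average. This alone does not give convergence. The generator sees $\nabla g$ only after averaging over its output noise, and oscillations of $g$ at scale $\sigma$ could cancel in that average.

Entropy excludes such oscillations. The velocity $-\nabla\Phi$ changes $H(p)$ at rate $-\int\Delta\Phi\,dp$, and this rate controls $M^2$.

**Proposition 3.2 (A rough critic produces entropy).**
$$-\int\Delta\Phi\,dp\ \ge\ M^2-\frac{12Kd}{s^2}.$$

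By (4), the entropy of a slowly moving generator cannot keep growing quickly. The time average of $M^2$ is therefore bounded *independently of $\sigma$*. We can then choose $\sigma$ small enough to make the last term of the next estimate negligible.

**Proposition 3.3 (Regular stationary points are close to the data).** *For a universal constant $C_0$,*
$$\big(\mathrm{TV}(\rho,q)-D(\rho)\big)_+^5\le C_0\Big[K^2R^2\delta^2+K^3R\,\sigma\Big(M^2+\frac d{s^2}\Big)\Big].$$

The bridge enters here. Wherever $f>0$, we have $\rho\ge fZ\ge Kfm$, so generated samples are present and feel the critic's slope. At a stationary point, $f_+$ must thus be nearly constant along the interpolation paths. A fraction of those paths end at data where $f\le0$, which forces $f_+$ to be small on the whole bridge. The term $D(\rho)$ accounts for generated mass away from the bridge, and it stays below $3/K$ during training.

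### 3.4 The Sharp Rate Without Noise

Now take $s=\sigma=0$ and $K=2$, so that $\rho=p$ and $q=p_{\rm data}$. The critic need not be differentiable, so we use the proximal form of gradient descent [6]:
$$p_0=\nu,\qquad p_{k+1}\in\operatorname*{arg\,min}_{p\in\mathcal P(\Omega)}\Big\{D(p)+\frac{W_2^2(p,p_k)}{2h}\Big\}. \tag{7}$$

**Theorem 3.2 (Sharp dimension-free rate).** *For arbitrary probability measures $\nu,p_{\rm data}$ on $\Omega$ and $0<h\le R^2$, the scheme (7) has solutions. For a universal $C_2$ and all $n\ge1$, every solution satisfies*
$$\mathrm{TV}(p_n,p_{\rm data})\le \frac{C_2R}{\sqrt{nh}}.$$
*Conversely, if $h\le R^2/16$ and $nh\ge R^2$, there are $\nu,p_{\rm data}$ on $[0,R]$ for which $\mathrm{TV}(p_n,p_{\rm data})\ge R/(8\sqrt{nh})$.*

The upper bound is uniform as $h\to0$. Since total variation is weakly lower semicontinuous, it also holds for every gradient flow obtained as a weak limit of (7).

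## 4 Related Work

Four lines of work are closest: midpoint criteria, convergence of generative flows, intermediate distributions, and estimates for nonlinear diffusion.

**Midpoint and zero-flow criteria.** Wang et al. [7] established the zero-flow criterion. Shlenskii et al. [3] added the hidden flip and turned it into a training objective. Wang et al. [8] showed that the time-integrated discrepancy controls a Wasserstein distance. *These results describe values of the objective, whereas ours concern the training dynamics of a modified one.*

**Convergence of generative flows.** The closest result is that of Huang and Zhang [9]. They prove total variation convergence of the Jensen–Shannon flow, without a rate, for positive targets with finite Fisher information and solutions bounded by a multiple of the target. Rates for the $\chi^2$ flow and its kernel regularization are known under a Poincaré inequality for the target [10, 11]. For our targets, that constant can be exponential in $R^2/s^2$. Chizat et al. [12] prove global convergence of the Coulomb flow on the torus for bounded densities, with an exponential rate when the target is bounded below. Other approaches regularize the critic's gradient [13] or solve transport problems [14].

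Diffusion theory [1] already reduces sampling to regression, with much better exponents, by following a prescribed path of distributions. *To our knowledge, Theorem 3.1 is the first such polynomial guarantee for gradient descent against an unregularized regression critic on arbitrary smoothed bounded data.*

**Intermediate distributions.** Showing interpolations to a discriminator goes back to gradient penalties [15] and mixup [16]. Intermediate distributions also help in density-ratio estimation [17], and tempering improves the Poincaré constants relevant to score matching [18]. Our loss is a least-squares GAN loss [19] with the same measure added to both classes. *What is new here is the convergence guarantee.*

**Nonlinear diffusion.** Using entropy to bound the gradient of a mollified density is an idea from particle methods for porous medium equations [20, 21]. Proposition 3.2 adapts it. Averaging over interpolation paths is a continuous form of the canonical path method [22]. Comparison principles for proximal steps via dual potentials appear in [23].

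## 5 Discussion and Limitations

With a hidden time and a frozen bridge, one regression critic suffices to train a function-space generator from scratch on smoothed bounded data. The critic regularity that the proof needs comes from the training dynamics.

The results have several limitations. First, (5) and (6) are assumptions on population-level accuracy. We do not bound the sample size or network size needed to meet them, and we do not analyze gradient descent on network weights. Second, Theorem 3.1 controls the average over iterates, and its exponents are large and unoptimized. Third, Theorem 3.2 assumes exact proximal steps. Finally, we have not tested the objective experimentally.

## A Proofs

Below, $C$ denotes a universal constant that may change from line to line. Put $A=2q+Km$. Since $m\ge q$ and $K\ge2$,
$$A=(1-f)Z,\qquad Km\le A\le2Km,\qquad \int Z=\int A\le4K,\qquad -\tfrac13\le f\le1. \tag{8}$$
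In particular, $g=1-(1-f)^2$ satisfies $|g|\le1$.

In A.2–A.4, the densities $\rho,q,m$ are Gaussian mixtures. They are smooth and positive, and their logarithmic gradients grow at most linearly. Hence $f<1$, $f$ is smooth, and $\nabla f$ grows at most linearly. This justifies the differentiations under the integral sign and the integrations by parts.

### A.1 Proof of Proposition 3.1

Since $\rho-q=fZ$, we have $\mathcal L(\rho,\hat f)=\int(2\hat ff-\hat f^2)\,dZ$. Completing the square gives the first claim. Clearly $D(\rho)=0$ exactly when $\rho=q$. For $\rho=\beta_0$ we have $|\rho-q|\le m\le Z/K$. Thus $|f|\le1/K$ and $D(\beta_0)=\int f\,d(\beta_0-q)\le2/K$. ∎

### A.2 Proof of Proposition 3.2

We have $-\int\Delta\Phi\,dp=-\int g\,\Delta\rho=\int\nabla g\cdot\nabla\rho$. By (8), $\rho=q+Af/(1-f)$. Also $\nabla g=2(1-f)\nabla f$. Therefore
$$\nabla g\cdot\nabla\rho=2Z|\nabla f|^2+2\big((1-f)\nabla q+f\nabla A\big)\cdot\nabla f\ \ge\ Z|\nabla f|^2-\frac{|(1-f)\nabla q+f\nabla A|^2}{Z}.$$
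Now use $1-f\le\frac43$, $|f|\le1$, $Z\ge3q$ and $Z\ge\frac34A$. By (1), the last fraction has integral at most
$$\tfrac{32}{27}I(q)+\tfrac83I(A)\le\Big(\tfrac{32}{27}+\tfrac{32}3K\Big)\frac d{s^2}\le\frac{12Kd}{s^2}.\qquad∎$$

### A.3 Proof of Proposition 3.3

Let $v=\mathrm{TV}(\rho,q)=\int f_+Z=\int f_-Z$. We may assume $v>0$. Define
$$Y=\int f_+^3\,m,\qquad \Theta=\tfrac23f_+^3-\tfrac12f_+^4,\qquad \chi_*=\min\{1,\,8Kf_-/v\}.$$
Then $\nabla\Theta=f_+^2\nabla g$, $\Theta\ge f_+^3/6$ and $\Theta\chi_*=0$. Since $f_-Z\le q\le Z/K$,
$$\int\chi_*\,q\ge\int_{\{f_->v/(8K)\}}f_-Z\ge\frac v2,\qquad \|\nabla\chi_*\|_q\le\frac{8\sqrt K\,M}{v}. \tag{9}$$

**Step 1: a weak form of stationarity.** Let $X\sim p$ and $X'=X+\sigma N$. Then $\mathbb E[\nabla g(X')\mid X]=\nabla\Phi(X)$, and $\|\nabla g\|_\rho\le3M$. For a bounded, locally Lipschitz field $\xi$, split $\xi(X')$ into $P_\sigma\xi(X)$ and the remainder. Cauchy–Schwarz and (3) give
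$$\Big|\int\xi\cdot\nabla g\ \rho\Big|\le\delta\,\|\xi\|_\rho+3\sigma M\,\|\nabla\xi\|_\rho. \tag{10}$$

**Step 2: fluxes along the bridge.** Let $N_0,N_1$ be standard Gaussians, independent of each other and of $X_0,X_1$. With $\theta=\pi t/2$, set
$$N_t=N_0\cos\theta+N_1\sin\theta,\qquad N_t'=-N_0\sin\theta+N_1\cos\theta,\qquad \gamma_t=X_t+sN_t .$$
Then $\gamma_t\sim\beta_t$, and the endpoints $\gamma_0,\gamma_1$ are independent. The velocity is $\dot\gamma_t=X_1-X_0+\frac\pi2sN_t'$, where $N_t'$ is independent of $(X_0,X_1,N_t)$. For a unit vector $e$, it follows that
$$\mathbb E[(e\cdot\dot\gamma_t)^2\mid\gamma_t]\le R^2+\pi^2s^2/4\le4R^2.$$
Hence every square-integrable scalar $V$ satisfies
$$\big|\mathbb E[V\dot\gamma_t\mid\gamma_t]\big|^2\le4R^2\,\mathbb E[V^2\mid\gamma_t]. \tag{11}$$

For $\chi\in\{1,\chi_*\}$ and a continuous weight $w:[0,1]\to[0,1]$, define
$$J_t(x)=\beta_t(x)\,\mathbb E[\chi(\gamma_1)\dot\gamma_t\mid\gamma_t=x],\qquad J=\int_0^1w(t)J_t\,dt .$$
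Since $N_1=N_t\sin\theta+N_t'\cos\theta$,
$$J_t(x)=\mathbb E\big[\dot\gamma_t\,\chi\big(X_1+(x-X_t)\sin\theta+sN_t'\cos\theta\big)\,\varphi_s(x-X_t)\big].$$
Differentiating in $x$ gives
$$\nabla J_t(x)=\beta_t(x)\,\mathbb E\big[\dot\gamma_t\otimes\big(\sin\theta\,\nabla\chi(\gamma_1)-\chi(\gamma_1)N_t/s\big)\,\big|\,\gamma_t=x\big].$$
Apply (11) to $J_t$ and to each column of $\nabla J_t$. With Cauchy–Schwarz in $t$ and (9), this yields
$$|J|\le2R\,m,\qquad \Big(\int\frac{|\nabla J|^2}{m}\Big)^{1/2}\le2R\Big(\frac{8\sqrt K M}v+\frac{\sqrt d}s\Big). \tag{12}$$

**Step 3: the test field.** Take $\xi=f_+^2J/\rho$, so that $\int\xi\cdot\nabla g\,\rho=\int J\cdot\nabla\Theta$. From $\rho\ge Kf_+m$ and (12),
$$\|\xi\|_\rho^2\le4R^2Y/K .$$

To bound $\nabla\xi$, put $a=q/A\in(0,1/K]$ and $b=J/A$. Then $|b|\le2R/K$. The quotient rule, (1), (8) and (12) give
$$\|\nabla a\|_A\le\frac{3\sqrt d}s,\qquad \|\nabla b\|_A\le\frac{CR}{v}\Big(M+\frac{\sqrt d}s\Big).$$
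Since $\rho=aA+Af/(1-f)$, we can write $\xi=\omega(f,a)\,b$. Here $\omega=0$ for $f\le0$, and
$$\omega(f,a)=\frac{f^2(1-f)}{f+(1-f)a}\qquad\text{for }0<f<1.$$
The denominator is at least $f$. Direct differentiation therefore gives
$$0\le\omega\le1-f,\qquad|\partial_a\omega|\le1-f,\qquad|\partial_f\omega|\le2 .$$
On $\{f>0\}$ we have $\rho(1-f)^2\le Z(1-f)=A$. Consequently,
$$\|\nabla\xi\|_\rho\le\frac{2R}K\big(2M+\|\nabla a\|_A\big)+\|\nabla b\|_A\le\frac{CR}v\Big(M+\frac{\sqrt d}s\Big).$$
Inserting both bounds in (10), we obtain
$$\Big|\int_0^1w(t)\,\mathbb E\Big[\chi(\gamma_1)\frac{d}{dt}\Theta(\gamma_t)\Big]dt\Big|=\Big|\int J\cdot\nabla\Theta\Big|\le\mathcal E, \tag{13}$$
where
$$\mathcal E=2R\delta\sqrt{Y/K}+\frac{CR\sigma}{v}\Big(M^2+\frac d{s^2}\Big).$$

**Step 4: three choices of flux.** First take $(w,\chi)=(1,\chi_*)$. Since $\Theta\chi_*=0$ and the endpoints are independent, the left side of (13) equals $(\int\chi_*q)(\int\Theta\beta_0)$. By (9), $\int\Theta\beta_0\le2\mathcal E/v$.

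The choices $(w,\chi)=(1,1)$ and $(1-t,1)$ show that $\int\Theta\beta_1$ and $\int\Theta\bar\beta$ each exceed $\int\Theta\beta_0$ by at most $\mathcal E$. Summing gives $Y/6\le\int\Theta m\le8\mathcal E/v$. Multiply by $v^2$ and absorb the term containing $\sqrt{v^2Y}$ by Young's inequality:
$$v^2Y\le C\Big[\frac{R^2\delta^2}K+R\sigma\Big(M^2+\frac d{s^2}\Big)\Big].$$
Finally, $Z=A+fZ$, so (8) and Hölder's inequality give
$$v=\int f_+A+\int f_+^2Z\le2K(9Y)^{1/3}+D(\rho).$$
Thus $(v-D(\rho))_+^5\le72K^3v^2Y$, which proves the claim. ∎

### A.4 Proof of Theorem 3.1

Take $c_1\le1/5$ and $C_1\ge1$. The hypotheses then imply
$$K\ge6,\quad\sigma\le s/5,\quad h\le\sigma^2/25,\quad\tau\le\sigma,\quad nh\ge s^2,\quad n\ge2K .$$
A subscript $k$ on $D,g,\Phi,\delta,M$ refers to $p_k$.

Let $\hat g_k=2\hat f_k-\hat f_k^2$. Then $|\hat g_k+1|\le2$. By (5) and Proposition 3.1, $\|\hat g_k-g_k\|_{\rho_k}\le4\eta$. Inequality (2) gives, for $j\ge1$,
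$$|\nabla^j\hat\Phi_k|\le\frac{2\sqrt{j!}}{\sigma^j},\qquad \|\nabla^j(\hat\Phi_k-\Phi_k)\|_{p_k}\le\frac{4\sqrt{j!}\,\eta}{\sigma^j}. \tag{14}$$

**Step 1: smoothness of the divergence.** Let $(X,X')$ be a coupling of $p$ and $p'$, and let $\rho',Z'$ correspond to $p'$. The integrand of $D$ is $Z-2A+A^2/Z$. Hence
$$D(\rho')-D(\rho)-\int g\,(\rho'-\rho)=\int\frac{A^2(\rho'-\rho)^2}{Z^2Z'}\le\frac{16}9\int\frac{(\rho'-\rho)^2}{\max(\rho,\rho')},$$
where we used $A/Z\le4/3$ and $A/Z'\le4/3$. The last integral is at most $4\int(\sqrt{\rho'}-\sqrt\rho)^2$. By joint convexity,
$$\int(\sqrt{\rho'}-\sqrt\rho)^2\le2\,\mathbb E\big[1-e^{-|X'-X|^2/(8\sigma^2)}\big]\le\frac{\mathbb E|X'-X|^2}{4\sigma^2}.$$
Also $\int g(\rho'-\rho)=\mathbb E[\Phi(X')-\Phi(X)]$, and $|\nabla^2\Phi|\le\sqrt2/\sigma^2$ by (2). Altogether,
$$D(\rho')\le D(\rho)+\mathbb E[\nabla\Phi(X)\cdot(X'-X)]+\frac3{\sigma^2}\mathbb E|X'-X|^2. \tag{15}$$

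**Step 2: descent.** Put $\kappa=6\eta/\sigma$. By (6) and (14), we can couple $X\sim p_k$ and $X'\sim p_{k+1}$ so that $X'=X-h\nabla\Phi_k(X)+e$ with
$$(\mathbb E|e|^2)^{1/2}\le4h\eta/\sigma+\tau\sqrt d+\eta\tau\le h\kappa .$$
Since $6h/\sigma^2\le1/4$, (15) gives
$$D_{k+1}\le D_k-h\delta_k^2+h\delta_k\kappa+\tfrac h4(\delta_k^2+\kappa^2)\le D_k-\tfrac h2\delta_k^2+2\eta^2 .$$
Sum over $k$, using $D_0\le2/K$ and $2n\eta^2\le1/K$. We obtain
$$\max_{k\le n}D_k\le\frac3K,\qquad \frac1n\sum_{k<n}\delta_k^2\le\frac6{Knh}. \tag{16}$$

**Step 3: entropy in one step.** Let $\tilde p_0=p_0$ and $\tilde p_{k+1}=(\Psi_{k\#}p_k)*\mathcal N_\tau$, so that $W_2(p_k,\tilde p_k)\le\eta\tau$. By (14), $h|\nabla^2\hat\Phi_k|\le1/2$. Thus $\Psi_k$ is a $2$-Lipschitz diffeomorphism.

If $\tau>0$, apply (4) and (1) with $\mu=\tilde p_{k+1}$ and $\mu'=(\Psi_{k\#}\tilde p_k)*\mathcal N_\tau$. Since convolution increases entropy,
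$$H(\tilde p_{k+1})\ge H(\Psi_{k\#}\tilde p_k)-2\eta\sqrt d .$$
If $\tau=0$, this holds because $\tilde p_k=p_k$.

Change of variables, (14), and the bound $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$ give
$$H(\Psi_{k\#}\tilde p_k)-H(\tilde p_k)=\int\log\det(\mathrm{Id}-h\nabla^2\hat\Phi_k)\,d\tilde p_k\ge-h\int\Delta\hat\Phi_k\,d\tilde p_k-\frac{8h^2}{\sigma^4}.$$
By (14), $\Delta\hat\Phi_k$ is $5\sqrt d/\sigma^3$-Lipschitz and $\|\Delta(\hat\Phi_k-\Phi_k)\|_{p_k}\le6\eta\sqrt d/\sigma^2$. Replacing $\tilde p_k$ by $p_k$, and then $\hat\Phi_k$ by $\Phi_k$, therefore changes the right side by at most $\eta\sqrt d$. Proposition 3.2 now yields
$$H(\tilde p_{k+1})-H(\tilde p_k)\ge hM_k^2-\frac{12Kdh}{s^2}-\frac{8h^2}{\sigma^4}-3\eta\sqrt d. \tag{17}$$

**Step 4: average regularity.** The couplings of Step 2 give $W_2(p_0,\tilde p_n)\le h\sum_{k<n}(\delta_k+\kappa)$. By (16), the average of the $\delta_k$ is at most $1/s$. Also $\eta\le h/s^2\le\sigma^4/s^4$, so $\kappa\le1/s$. Since $I(p_0)\le2d/s^2$, (4) gives
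$$H(\tilde p_n)-H(p_0)\le 3nh\,d/s^2 .$$
Sum (17) and divide by $nh$. Using $h\le\sigma^4/s^2$ and $\eta/h\le1/s^2$, we get
$$\frac1n\sum_{k<n}M_k^2\le\frac{(12K+14)d}{s^2}\le\frac{15Kd}{s^2}. \tag{18}$$

**Step 5: conclusion.** Average Proposition 3.3 over $k$ and insert (16) and (18):
$$\frac1n\sum_{k<n}\big(\mathrm{TV}(\rho_k,q)-D_k\big)_+^5\le C_0\Big[\frac{6KR^2}{nh}+\frac{16K^4R\sigma d}{s^2}\Big]\le C_0\Big[\frac{36}{C_1}+16\cdot6^4c_1\Big]\varepsilon^5 .$$
Choose $C_1$ and $c_1$ so that the right side is at most $(\varepsilon/2)^5$. Jensen's inequality and $D_k\le3/K=\varepsilon/2$ give the stated bound. The largest allowed $\sigma$ and $h$ give the stated number of steps. ∎

### A.5 Proof of Theorem 3.2

Here $A=2q+2m$ has mass $8$. Write $v_k=\mathrm{TV}(p_k,q)$.

**Step 1: a dual potential.** By Proposition 3.1 and density of continuous functions in $L^2(Z)$, $D(p)$ is the supremum of $\mathcal L(p,\hat f)$ over continuous $\hat f$. It is therefore convex and weakly lower semicontinuous, so (7) has a solution.

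Let $u^c(y)=\min_{x\in\Omega}\{u(x)+|x-y|^2/(2h)\}$. Kantorovich duality gives
$$\frac{W_2^2(p,p_k)}{2h}=\max_u\Big\{\int u^c\,dp_k-\int u\,dp\Big\}.$$
The maximum is over the compact convex set of $(R/h)$-Lipschitz functions vanishing at a fixed point of $\Omega$. The bracket is concave and continuous in $u$. By the minimax theorem, any minimizer $p_{k+1}$ is part of a saddle point $(p_{k+1},u)$. This has two consequences.

First, let $\pi$ be an optimal coupling of $x\sim p_{k+1}$ and $y\sim p_k$. Then $\pi$-almost surely $x$ attains the minimum defining $u^c(y)$. Hence
$$u(y)\ge u(x)+\frac{|x-y|^2}{2h},\qquad |\partial u|(x)\le\frac{|x-y|}h, \tag{19}$$
where $|\partial u|(x)=\limsup_{x'\to x}(u(x)-u(x'))_+/|x-x'|$ is the descending slope within $\Omega$.

Second, $p_{k+1}$ minimizes $D(p)-\int u\,dp$. Let $Z,f,g$ refer to $p_{k+1}$. For a probability measure $p'$ with bounded density relative to $Z$, the derivative of $D$ in the direction $p'-p_{k+1}$ is $\int g\,d(p'-p_{k+1})$. After adding a constant to $u$, we therefore have $g\ge u$ almost everywhere for $Z$, with equality almost everywhere for $p_{k+1}$. The density $dp_{k+1}/dZ$ is positive where $g>0$. It follows that
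$$g_+=u_+\qquad Z\text{-almost everywhere.} \tag{20}$$

**Step 2: monotonicity.** By (19), $p_{k+1}(u>\lambda)\le p_k(u>\lambda)$ for every $\lambda$. Taking $\lambda=0$ and using (20) gives $v_{k+1}\le v_k$.

Next suppose that $p_k-q\le\ell A$ for some $\ell>0$. Let $S=\{u>1-(1+\ell)^{-2}\}$. By (20), $S$ agrees up to a $Z$-null set with the set where $f-\ell(1-f)>0$. But
$$\int_S\big(f-\ell(1-f)\big)\,dZ=(p_{k+1}-q-\ell A)(S)\le(p_k-q-\ell A)(S)\le0 .$$
So $Z(S)=0$, and $p_{k+1}-q\le\ell A$. Since $p_0-q\le A/2$, all the densities $r_k=d(p_k-q)/dA$ exist and are at most $1/2$.

**Step 3: dissipation.** Let $E_k=\int(r_k)_+^2\,dA\le2$. Define $\vartheta(z)=(1-z)^{-1/2}-1$ on $[0,5/9]$. Extend it by zero to the left and by its tangent line to the right. Then $1/2\le\vartheta'\le2$ on $(0,\infty)$. By (20), $(r_{k+1})_+=\vartheta(u)$ almost everywhere for $A$.

Convexity of $r\mapsto r_+^2$ and (19) give
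$$E_k-E_{k+1}\ge2\int\vartheta(u)\,d(p_k-p_{k+1})\ge\frac1{2h}\int_{\{u(x)>0\}}|x-y|^2\,d\pi. \tag{21}$$
Moreover, $p_{k+1}\ge\vartheta(u)A\ge u_+\bar\beta$. Using the slope bound in (19), we obtain
$$E_k-E_{k+1}\ge\frac h2Q,\qquad Q=\int u_+|\partial u|^2\,d\bar\beta .$$

**Step 4: the bridge inequality.** The function $t\mapsto u(X_t)$ is Lipschitz. At an interior point of differentiability, moving in the direction in which it decreases shows that $|\frac d{dt}u(X_t)|\le R\,|\partial u|(X_t)$. Let $O$ be the oscillation of $u_+^{3/2}$ along the segment from $X_0$ to $X_1$. Cauchy–Schwarz gives $\mathbb EO^2\le\frac94R^2Q$.

By (20), $q(u\le0)\ge v_{k+1}$. On the event $u(X_1)\le0$ we have $u_+^{3/2}(X_0)\le O$. Independence of $X_0$ and $X_1$ gives $v_{k+1}\int u_+^3\,d\beta_0\le\mathbb EO^2$. Since $u_+^3(X_t)\le2u_+^3(X_0)+2O^2$, it follows that
$$v_{k+1}\int u_+^3\,d\beta_t\le9R^2Q\qquad\text{for all }t .$$
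The measure $A/8$ is a mixture of the $\beta_t$, and $\vartheta(u)\le2u_+$. Hölder's inequality therefore gives $v_{k+1}E_{k+1}^{3/2}\le CR^2Q$.

**Step 5: the upper bound.** Assume $v_n>0$. By Steps 2–4, there is a universal $c\in(0,1/2]$ such that, with $\lambda=chv_n/R^2$,
$$E_k\ge E_{k+1}\big(1+\lambda E_{k+1}^{1/2}\big)\qquad\text{for }k<n.$$
Since $h\le R^2$, we have $\lambda E_{k+1}^{1/2}\le1$. The inequality $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$ gives $E_{k+1}^{-1/2}\ge E_k^{-1/2}+\lambda/4$. Hence
$$v_n\le\sqrt{8E_n}\le\frac{4\sqrt8}{n\lambda},$$
which is $v_n^2\le CR^2/(nh)$.

**Step 6: the lower bound.** Let $\alpha=R/(4\sqrt{nh})$, $\nu=\delta_0$ and $q=(1-\alpha)\delta_0+\alpha\delta_R$. Then $A(\{0\})\ge2$ and $A((0,R))=2\alpha$. Hence $r_0\le\alpha/2$ and $E_0\le\alpha^2/2$. By Step 2, $p_k((0,R))\le\alpha^2$ for every $k$.

Put $\zeta(x)=\min(x,R/2)$, and consider $\zeta(x)-\zeta(y)$ under the coupling $\pi_k$ of step $k$.

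- If $x=0$, it is nonpositive.
- If $x=R$, it is zero. Indeed, almost surely $u(x)=g(x)\ge-1$, and $u(y)\le g(y)\le1$ because $p_k\ll A\ll Z$. So (19) gives $|x-y|\le2\sqrt h\le R/2$.
- If $0<x<R$, it is at most $|x-y|$. Moreover $u(x)>0$ almost surely, because $q$ vanishes on $(0,R)$.

Summing over $k$ and applying Cauchy–Schwarz with (21),
$$\int\zeta\,dp_n\le\sum_{k<n}\int_{\{0<x<R\}}|x-y|\,d\pi_k\le\sqrt{n\alpha^2}\,\sqrt{2hE_0}\le\alpha^2\sqrt{nh}.$$
Thus $p_n(\{R\})\le2\alpha^2\sqrt{nh}/R=\alpha/2$, and $v_n\ge\alpha/2=R/(8\sqrt{nh})$. ∎
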